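\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\labs}{\lambda_{\mathrm{abs}}}

\title{The Running Time of Min-Sum\\ for Laplacian Systems and Flow Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, on every weighted graph and up to universal constants, how many iterations the time-averaged Min-Sum algorithm needs to compute electric flows to constant relative accuracy in the energy norm. Rebeschini and Tatikonda bounded the running time of Min-Sum on cycles and, under assumptions on non-backtracking walks and on the solution, on regular graphs with equal weights. We introduce an explicit spectral parameter $\tau$ and prove that the worst-case relative error after $T$ iterations lies between $1-9\sqrt{T/\tau}$ and $72\sqrt{\tau/T}$. The parameter $\tau$ is at most the relaxation time of the random walk, rounded up, and can be arbitrarily smaller. The same characterization holds for voltages when the weights are comparable. If in addition all degrees are at least three, the absolute spectral gap determines the running time of the voltage algorithm without averaging, up to a logarithm. Finally, Min-Sum yields a preconditioner that solves both problems deterministically in time $O(m\tau\log(2/\varepsilon))$ for arbitrary weights. The proofs rest on an energy inequality that holds from the first iteration, before the quadratic coefficients of the messages have converged.
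\end{abstract}

\section{Introduction}\label{sec:intro}

\underline{Voltage and flow problems.}
Regard a weighted graph with $n$ vertices and $m$ edges as a network of resistors, and inject prescribed currents at its vertices. The voltage problem asks for the resulting potentials, which solve a linear system in the graph Laplacian. The flow problem asks for the currents on the edges, which minimize the dissipated energy subject to conservation at each vertex. In both cases the customary measure of accuracy is the relative error in the energy norm.

\underline{Previous literature on Laplacian solvers.}
\citet{ST14} solved these problems in nearly linear time. Later work includes the randomized bound $O(m(\log\log n)^{O(1)}\log(1/\varepsilon))$ of \citet{JS21} and the deterministic almost-linear solver of \citet{CGLNPS20}. These algorithms build global data structures. Our subject is a simpler kind of method, in which each vertex repeatedly exchanges a few numbers with its neighbors. The classical benchmarks of this kind are the damped Jacobi iteration and its Chebyshev acceleration. They take $O(\lambda^{-1}\log(2/\varepsilon))$ and $O(\lambda^{-1/2}\log(2/\varepsilon))$ rounds, where $\lambda$ is the spectral gap of the random walk \citep{Saad03}.

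\underline{Min-Sum algorithm.}
For quadratic objectives Min-Sum coincides with Gaussian belief propagation. Its standard convergence theory requires walk-summability or scaled diagonal dominance \citep{MJW06,MVR10}, and so covers neither a singular Laplacian nor flow constraints. \citet{RT19} expressed the error for these two problems through random walks on computation trees. They derived running times for cycles and for regular graphs with equal weights. In the latter case their main theorem gives time $O(m\log(1/\varepsilon))$ or $O(m/\varepsilon^{1/\beta})$ under two assumptions. First, the total variation distance between non-backtracking walks from adjacent vertices must decay exponentially or like $t^{-\beta}$. Second, a norm of the unknown solution built from these walks must be bounded by a multiple of its energy norm. They examined the first assumption numerically. To our knowledge, no running time for these algorithms on general weighted graphs has been published, and no matching lower bound.

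\underline{Results.}
Min-Sum attaches to each edge at time $t$ an effective conductance, which starts at the weight of the edge and decreases. Let $\lambda_t$ be the spectral gap of the Laplacian normalized by these conductances in place of the weights, and let $\tau$ be the first time at which $t\lambda_t\ge1$. We prove the following.
\begin{enumerate}
\item On every weighted graph, the averaged flow algorithm reaches relative error $1/2$ for all inputs after $\Theta(\tau)$ iterations, and not before. The constants do not depend on the size, the degrees or the weights (Theorem~\ref{thm:flow}).
\item The same holds for voltages if the ratio between the weights is bounded. The lower bound holds for all weights and for every way of averaging the iterates (Theorem~\ref{thm:voltage}).
\item If the weight ratio is bounded and all degrees are at least three, both algorithms converge without averaging at a rate given by the absolute spectral gap (Theorem~\ref{thm:last}). As a consequence, the exponential case of the theorem of Rebeschini and Tatikonda holds without their second assumption (Corollary~\ref{cor:regular}).
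\item For arbitrary weights and any $s\ge1$, a preconditioner made of $O(s)$ Min-Sum rounds solves both problems in time $O(m(s+\sqrt{s/\lambda_s})\log(2/\varepsilon))$. The choice $s=1$ is never worse in order than the Chebyshev bound, and $s=\tau$ gives $O(m\tau\log(2/\varepsilon))$ (Theorem~\ref{thm:precond}).
\end{enumerate}
We have not optimized the constants, and we do not claim that the dependence on $\varepsilon$ for the averaged algorithms is optimal. All results are in energy norms; the $\ell_\infty$ flow estimates of \citet{RT19} are of a different kind.

\underline{Novelty in the analysis of message passing.}
The error of Min-Sum evolves by a non-reversible and time-inhomogeneous Markov chain. Since we want constants that are free of the weights, we cannot wait for its transition probabilities to converge. Two ideas make this unnecessary.
\begin{enumerate}
\item \underline{An energy that decreases at every iteration.}
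We exhibit two interlacing sequences of weights in which each update is a contraction. This uses the monotonicity of the quadratic coefficients, which goes back to \citet{RVR01}; see also \citet{MVR06}. At a fixed point of the conductance recursion, our weights correspond to the invariant edge weight that \citet[Section~4.3]{McK26} uses for a related recursion. Monotone reference measures are a known tool for inhomogeneous chains \citep{DHZ17,Mou24}.
\item \underline{Summation by parts over pairs of times.}
We pair the potentials at one time with the currents at a later time through the identity of \citet{Tel52}. The resulting sums telescope, and the energy lost through the decrease of the weights pays for the remainders. A single estimate obtained in this way yields both the upper and the lower bound.
\end{enumerate}

\underline{Structure of the paper.}
Sections~\ref{sec:problems} and~\ref{sec:algorithm} describe the problems and the algorithm. Section~\ref{sec:results} states the results and gives examples. Section~\ref{sec:proofs} develops the energy method and proves the theorems. Appendix~\ref{app} contains the remaining proofs.

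\begin{remark}[Notation]
Each edge $\{v,w\}$ gives two \emph{arcs}. For $a=(v,w)$ we write $a^-=v$, $a^+=w$ and $\bar a=(w,v)$. The set of arcs leaving $v$ is $\partial v$, and $\sum_a$ ranges over all $2m$ arcs. For a positive semidefinite matrix $M$ we write $\langle x,y\rangle_M=x^\top My$ and $\|x\|_M^2=x^\top Mx$. A real number also denotes the corresponding constant vector. Running times count exact arithmetic operations.
\end{remark}

\section{Voltage and Flow Problems}\label{sec:problems}

Let $G=(V,E,W)$ be a finite, simple, connected graph with positive edge weights. For an arc $a$, let $W_a$ be the weight of its edge and $R_a=1/W_a$ its resistance. Let $D$ be the diagonal matrix of weighted degrees, $L=D-W$ the Laplacian, and
\[
\chi=\max_a W_a\big/\min_a W_a
\]
the weight ratio. As in the flow analysis of \citet{RT19}, we assume that $G$ has no leaves. The current into a leaf is forced, so leaves can be eliminated beforehand in linear time.

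\underline{Voltage problem.}
Given $b\in\R^V$ with $1^\top b=0$, the goal is to compute $\nu^\star=L^+b$, where $L^+$ is the pseudoinverse. Errors are measured in $\|\cdot\|_L$, which ignores additive constants.

\underline{Flow problem.}
Fix an orientation of the edges. Let $A$ be the signed vertex-edge incidence matrix and $R$ the diagonal matrix of resistances, so that $L=AR^{-1}A^\top$. We extend a flow $x$ to all arcs by $x_{\bar a}=-x_a$. Then
\[
(Ax)_v=\sum_{a\in\partial v}x_a,\qquad \|x\|_R^2=\frac12\sum_aR_ax_a^2 .
\]
The goal is to compute the minimizer $x^\star$ of $\|x\|_R$ subject to $Ax=b$.

\underline{Connection between the two problems.}
By Ohm's law, $x^\star=R^{-1}A^\top\nu^\star$. The map $R^{-1}A^\top$ carries $\|\cdot\|_L$ to $\|\cdot\|_R$. We denote the energy of the solution by
\[
\En=\|x^\star\|_R^2=\|\nu^\star\|_L^2=b^\top L^+b .
\]

\section{Min-Sum Algorithm}\label{sec:algorithm}

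After a change of variables, the voltage and flow algorithms become one recursion with two outputs. The message on an arc $a$ describes the network beyond $a^+$ as a voltage source $g_a$ in series with a resistance $\rho_a$. Throughout, we write
\[
r^t_a=R_a+\rho^t_a,\qquad k^t_a=k^t_{\bar a}=\frac1{R_a+\rho^t_a+\rho^t_{\bar a}} .
\]

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{$b\in\R^V$; initial messages $\rho^0_a=g^0_a=0$ for all arcs $a$.}
\For{$t=0,1,2,\ldots$, each $v\in V$ and each $a\in\partial v$}{
$\displaystyle
\frac1{\rho^{t+1}_{\bar a}}=\sum_{a'\in\partial v\setminus a}\frac1{r^t_{a'}},
\qquad
g^{t+1}_{\bar a}=\rho^{t+1}_{\bar a}\Big(b_v+\sum_{a'\in\partial v\setminus a}\frac{g^t_{a'}}{r^t_{a'}}\Big)$\;
}
\KwOut{$\displaystyle
\hat\nu^t_v=\frac{b_v+\sum_{a\in\partial v}g^t_a/r^t_a}{\sum_{a\in\partial v}1/r^t_a},
\qquad \hat x^t_a=k^t_a\,(g^t_{\bar a}-g^t_a)$.}
\caption{Min-Sum, voltage and flow problems}\label{alg}
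\end{algorithm}

These are exactly the outputs of Algorithms~3 and~5 of \citet{RT19}, with the initial conditions studied there. Indeed, for an arc $a=(v,w)$ on the edge $e$, their messages are
\[
W^t_{e\to v}=1/r^t_a,\qquad w^t_{e\to v}=-g^t_a/r^t_a,\qquad
R^t_{e\to v}=r^t_a,\qquad r^t_{e\to v}=A_{ve}\,g^t_a .
\]
An iteration costs $O(m)$ operations, because the sums over $\partial v$ need to be formed only once per vertex. The outputs can oscillate, so we also consider the running averages
\[
\hat x^T_{\av}=\frac1T\sum_{t=0}^{T-1}\hat x^t,\qquad
\hat\nu^T_{\av}=\frac1T\sum_{t=0}^{T-1}\hat\nu^t .
\]
These replace the two-step averages of \citet{RT19}, and they do not affect the messages.

\begin{proposition}\label{prop:rho}
Each $\rho^t_a$ is nondecreasing in $t$, and $W_a/((2t+1)\chi)\le k^t_a\le W_a$. If every vertex has at least three neighbors, then $\rho^t_a\le\max_{a'}R_{a'}$ and $k^t_a\ge W_a/(3\chi)$.
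\end{proposition}

\begin{proof}
The update of $\rho$ preserves the coordinatewise order, and $\rho^1\ge\rho^0$. This gives monotonicity. If the minimum number of neighbors is $q$, then
$\max_a\rho^{t+1}_a\le(\max_aR_a+\max_a\rho^t_a)/(q-1)$.
By induction, $\rho^t_a\le t\max_{a'}R_{a'}$ for $q\ge2$, and $\rho^t_a\le\max_{a'}R_{a'}$ for $q\ge3$. The bounds on $k^t_a$ follow.
\end{proof}

\section{Results for General Weighted Graphs}\label{sec:results}

We first define the parameter that governs the algorithm, and then state the convergence results. The theorems are proved in Section~\ref{sec:proofs}.

\subsection{The Min-Sum Time}

The number $k^t_a$ is the effective conductance between the two halves of the boundary of the computation tree rooted at the edge of $a$. It does not depend on $b$.

\begin{definition}[Min-Sum time]
Let $D_t$ be the diagonal matrix with entries $\sum_{a\in\partial v}k^t_a$. Let $\lambda_t$ be the smallest positive eigenvalue of $D_t^{-1}L$, that is, the largest number such that
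\begin{equation}\label{eq:poincare}
\lambda_t\,\min_{\xi\in\R}\|f-\xi\|_{D_t}^2\le\|f\|_L^2\qquad\text{for all }f\in\R^V .
\end{equation}
The \emph{Min-Sum time} of $G$ is $\tau=\min\{t\ge1:\ t\lambda_t\ge1\}$.
\end{definition}

Since $D_0=D$, the number $\lambda=\lambda_0$ is the spectral gap of the random walk on $G$. By Proposition~\ref{prop:rho}, $\lambda_t$ is nondecreasing. The following estimates are proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:tau}
\begin{enumerate}
\item[(i)] On every graph, $\tau\le\lceil1/\lambda\rceil$.
\item[(ii)] If every vertex has at least three neighbors, then $\tau\ge1/(3\chi\lambda)$.
\item[(iii)] Let $F\subseteq E$ be a rooted forest of height at most $\ell$, where $\ell\ge1$. Let $D'$ be the matrix of weighted degrees in $(V,E\setminus F)$. If $\min_\xi\|f-\xi\|_{D'}^2\le\theta\|f\|_L^2$ for all $f$, then $\tau\le(2\ell+1)(1+\theta)$.
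\end{enumerate}
\end{proposition}

\begin{example}[Cycles]\label{ex:cycle}
With equal weights, $\lambda_t=(2t+1)(1-\cos(2\pi/n))$. Hence $\tau=\Theta(n)$, whereas $1/\lambda=\Theta(n^2)$. With arbitrary weights, let $F$ be a spanning path rooted at its center. Then (iii) applies with $\theta=1/2$ and gives $\tau\le3(n+1)/2$.
\end{example}

\begin{example}[Connected cycles and tori]\label{ex:tori}
Fix an even $d\ge4$ and take equal weights. By (i) and (ii), $\tau=\Theta(n^2)$ for the cycle in which each vertex is joined to its $d$ nearest vertices. Likewise, $\tau=\Theta(n^{4/d})$ for the $d/2$-dimensional torus with equal sides.
\end{example}

\begin{example}[Heavy forests]\label{ex:forest}
Start from a graph with spectral gap $\lambda^\circ$, and increase the weights on a forest of height $\ell\ge1$ by arbitrary amounts. Then (iii) applies with $\theta=1/\lambda^\circ$, so the new graph has $\tau=O(\ell/\lambda^\circ)$. If the forest has two components that contain edges and its weights tend to infinity, the spectral gap of the new graph tends to zero, as one sees from the indicator of a component. For instance, an expander with an arbitrarily heavy matching has $\tau=O(1)$ and arbitrarily small $\lambda$.
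\end{example}

\subsection{Convergence Results for the Flow Problem}

Our main theorem makes no assumption on the weights or on the solution.

\begin{theorem}[Min-Sum flow, running time]\label{thm:flow}
For every $b\perp1$ and $T\ge1$,
\begin{equation}\label{eq:flow-upper}
\|x^\star-\hat x^T_{\av}\|_R\le
\min\Big\{72\sqrt{\frac\tau T}\,\|x^\star\|_R,\ \ \frac4{\sqrt T}\min_{\xi\in\R}\|\nu^\star-\xi\|_D\Big\}.
\end{equation}
Conversely, on every graph there is a nonzero $b\perp1$ such that, for all $T\ge1$,
\begin{equation}\label{eq:flow-lower}
\|x^\star-\hat x^T_{\av}\|_R\ge\Big(1-9\sqrt{\frac T\tau}\Big)\|x^\star\|_R .
\end{equation}
Hence the least $T$ that guarantees relative error $1/2$ for all $b$ is $\Theta(\tau)$, with universal constants. Relative error $\varepsilon\in(0,1)$ is reached in time $O(m\tau/\varepsilon^2)$.
\end{theorem}

Thus, at relative error $1/2$, averaged Min-Sum is a linear-time flow solver on a family of graphs if and only if $\tau$ is bounded on that family. It is one on an expander with a heavy matching. It is not one on the families of Example~\ref{ex:tori}, on which \citet{RT19} observed a total variation decay of order $t^{-1/2}$.

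\begin{remark}[The exponent $1/2$]
The second bound in \eqref{eq:flow-upper} shows that the rate $T^{-1/2}$ does hold on every graph when the error is compared with $\|\nu^\star\|_D$. This bound is optimal up to a constant. On the graphs of Example~\ref{ex:tori} we have $\min_\xi\|\nu^\star-\xi\|_D\le\sqrt{3\tau\En}$, while \eqref{eq:flow-lower} gives an error of at least $\sqrt{\En}/2$ at $T=\lfloor\tau/324\rfloor$.
\end{remark}

\subsection{Convergence Results for the Voltage Problem}

\begin{theorem}[Min-Sum voltage, running time]\label{thm:voltage}
For every $b\perp1$ and $T\ge1$,
\[
\|\nu^\star-\hat\nu^T_{\av}\|_L\le160\sqrt{\frac{\chi\tau}T}\,\|\nu^\star\|_L .
\]
Conversely, on every graph there is a nonzero $b\perp1$ such that, for all $T\ge1$ and every convex combination $\hat\nu$ of $\hat\nu^0,\ldots,\hat\nu^{T-1}$,
\[
\|\nu^\star-\hat\nu\|_L\ge\Big(1-\frac{4T}\tau\Big)\|\nu^\star\|_L .
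\]
\end{theorem}

The factor $\sqrt\chi$ cannot be removed. Appendix~\ref{app} gives triangles with $\tau\le6$ on which, for each fixed $T\ge2$, the relative error of $\hat\nu^T_{\av}$ is of order $\sqrt\chi$.

\subsection{Convergence Results without Averaging}

Let $\lambda_{\max}$ be the largest eigenvalue of $D^{-1}L$. The absolute spectral gap is $\labs=\min\{\lambda,2-\lambda_{\max}\}\in[0,1]$.

\begin{theorem}[Last iterate]\label{thm:last}
Suppose that every vertex has at least three neighbors. For every $b\perp1$ and $t\ge0$,
\[
\max\big\{\|\nu^\star-\hat\nu^t\|_L^2,\ \|x^\star-\hat x^t\|_R^2\big\}
\le\frac{12\chi}\lambda\Big(1+\frac{\labs}{72\chi^2}\Big)^{-\lfloor t/2\rfloor}\En .
\]
Conversely, there is a nonzero $b\perp1$ such that, for all $t\ge0$,
\[
\|\nu^\star-\hat\nu^t\|_L\ge\big(1-6\chi\labs(t+1)\big)\|\nu^\star\|_L .
\]
\end{theorem}

For bounded $\chi$ and $\labs>0$, the running time is therefore $O(m\labs^{-1}\log(4/(\lambda\varepsilon)))$, whatever the maximum degree. The closest earlier results concern the homogeneous non-backtracking walk. \citet{ABLS07} found its mixing rate on regular graphs. \citet{Ana17} proved a two-step contraction on irregular graphs, with constants that depend on the maximum degree. We borrow from the latter work the use of two consecutive steps.

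We can now compare with the running time theorem in Section~4.2 of \citet{RT19}. Let $P^{(t)}_v$ be the law after $t$ steps of the non-backtracking walk from $v$, and let $\gamma(t)=\max_{\{v,w\}\in E}\|P^{(t)}_v-P^{(t)}_w\|_{TV}$.

\begin{corollary}[Regular graphs, $d\ge3$, equal weights]\label{cor:regular}
Let $G$ be $d$-regular with $d\ge3$ and equal weights. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $\gamma(t)\le\alpha e^{-\beta t}$ for all $t$, for some $\alpha,\beta>0$;
\item[(ii)] $\|\nu^\star-\hat\nu^{t_0}\|_L\le\frac12\|\nu^\star\|_L$ for all $b\perp1$, for some $t_0$.
\end{enumerate}
Then, for every $b\perp1$, both $\hat\nu^t$ and $\hat x^t$ reach relative error $\varepsilon$ in time $O(m\log(2/\varepsilon))$. The constant depends only on $\beta$ in case (i) and only on $t_0$ in case (ii).
\end{corollary}

The proof is in Appendix~\ref{app}. Case (i) is the exponential case of their theorem without the assumption on $\nu^\star$. Case (ii) applies to their polynomial case whenever the assumption on $\nu^\star$ holds uniformly in $b$. It then improves $O(m/\varepsilon^{1/\beta})$ to $O(m\log(2/\varepsilon))$.

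\subsection{Min-Sum as a Preconditioner}

Gaussian belief propagation has been used before as a preconditioner \citep{JBD09} and as a multigrid smoother \citep{Fan19}. The construction below has a guarantee for arbitrary weights. For $s\ge1$, let $S$ be the linear map that sends $b\in\R^V$ to $\frac1s\sum_{t=s}^{2s-1}\hat x^t$, and define
\[
Z_s=S^\top RS+s\,(I-AS)^\top D_s^{-1}(I-AS).
\]
The map $S$ is a composition of $O(s)$ linear steps, each local and of cost $O(m)$. Running the transposed steps in reverse order applies $S^\top$. Hence $Z_s$ can be applied with $O(s)$ rounds of communication between neighbors and $O(ms)$ operations.

\begin{theorem}[High accuracy, arbitrary weights]\label{thm:precond}
There is a universal constant $C$ such that, for all $s\ge1$ and $b\perp1$,
\begin{equation}\label{eq:precond}
\frac{s\lambda_s}{1+s\lambda_s}\,b^\top L^+b\le b^\top Z_sb\le C\,b^\top L^+b .
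\end{equation}
The conjugate gradient method preconditioned by $Z_s$ solves the voltage and flow problems to relative error $\varepsilon\in(0,1)$ in time
$O\big(m\,(s+\sqrt{s/\lambda_s}\,)\log(2/\varepsilon)\big)$.
This is $O(m\lambda^{-1/2}\log(2/\varepsilon))$ for $s=1$ and $O(m\tau\log(2/\varepsilon))$ for $s=\tau$.
\end{theorem}

On an expander with a heavy matching, or on a weighted cycle of given length, this running time is bounded independently of the weights. The Chebyshev bound is not.

\section{Energy Analysis and Proofs}\label{sec:proofs}

A \emph{trajectory with source $b\in\R^V$} is a sequence $(g^t)_{t\ge0}$ that obeys the second update of Algorithm~\ref{alg} from an arbitrary initial vector $g^0$. The resistances $\rho^t$ are always those of the algorithm. We denote by $u^t$ and $y^t$ the voltage and flow outputs of a trajectory, given by the formulas of Algorithm~\ref{alg}. Lemmas~\ref{lem:error}, \ref{lem:energy}, \ref{lem:sums} and~\ref{lem:growth} below, like Proposition~\ref{prop:rho}, do not use the connectivity of $G$.

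\subsection{Error Characterization}

The first lemma restates the fixed point argument of \citet[Section~5]{RT19} in our variables.

\begin{lemma}\label{lem:error}
Let $L\nu=b$ and $x=R^{-1}A^\top\nu$. The trajectory $(h^t)$ with source $0$ and $h^0_a=\nu_{a^+}$ has outputs $\nu-\hat\nu^t$ and $x-\hat x^t$.
\end{lemma}

\begin{proof}
Set $\tilde g^t_a=\nu_{a^+}-\rho^t_ax_a=\nu_{a^-}-r^t_ax_a$. For $a\in\partial v$, the equation $Ax=b$ gives
\[
b_v+\sum_{a'\in\partial v\setminus a}\frac{\tilde g^t_{a'}}{r^t_{a'}}
=\frac{\nu_v}{\rho^{t+1}_{\bar a}}+x_a
=\frac{\tilde g^{t+1}_{\bar a}}{\rho^{t+1}_{\bar a}} .
\]
So $\tilde g$ is a trajectory with source $b$, and substitution shows that its outputs are $\nu$ and $x$ at all times. Subtracting the trajectory of Algorithm~\ref{alg} gives $h$.
\end{proof}

For $\nu=\nu^\star$ we call $h$ the \emph{error trajectory}.

\subsection{The Energy Inequality}

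Define
\[
\kappa^t_a=\frac1{r^t_a+\rho^{t+1}_{\bar a}},\qquad
\alpha^t_a=k^t_a-\kappa^t_a,\qquad \beta^t_a=\kappa^t_a-k^{t+1}_a .
\]
By Proposition~\ref{prop:rho} the weights interlace: $k^t_a\ge\kappa^t_a\ge k^{t+1}_a$. So $\alpha^t_a$ and $\beta^t_a$ are nonnegative. For a function $\phi$ on arcs and for $b\in\R^V$, let
\[
\|\phi\|_t^2=\sum_ak^t_a\phi_a^2,\qquad |b|_t^2=b^\top D_t^{-1}b .
\]
The norm $|b|_t$ is nondecreasing in $t$.

Fix a trajectory with source $b$, a \emph{reference potential} $f\in\R^V$ and a starting time $s$. We measure the incoming message, the outgoing message and the voltage at each vertex relative to $f$:
\[
\phi^t_a=g^t_a-f_{a^-},\qquad \psi^t_a=g^t_{\bar a}-f_{a^-},\qquad z^t=u^t-f .
\]
For $t\ge s$, let $\Delta_t=\sum_a\big[\alpha^t_a(\phi^t_a)^2+\beta^t_a(\psi^{t+1}_a)^2\big]$. This is the energy lost at step $t$ through the decrease of the weights. We keep it in the account by setting
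\[
H_t=\|\psi^t\|_t^2+\sum_{j=s}^{t-1}\Delta_j,\qquad
H'_t=\|\phi^t\|_t^2+\sum_{j=s}^{t-1}\Delta_j .
\]

\begin{lemma}[Energy inequality]\label{lem:energy}
For $t\ge s$,
\begin{equation}\label{eq:energy}
H'_t=H_t+2f^\top Ay^t,\qquad \sqrt{H_{t+1}}\le\sqrt{H'_t}+\sqrt2\,|b|_{t+1}.
\end{equation}
If $b=0$, then with $c_a=1/r^t_a$ and $C_v=\sum_{a\in\partial v}c_a$,
\begin{equation}\label{eq:loss}
H'_t-H_{t+1}=\sum_{v}\ \sum_{a\in\partial v}\ \sum_{a'\in\partial v\setminus a}
\frac{c_ac_{a'}}{C_v}\,\big(g^t_{a'}-g^{t+1}_{\bar a}\big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The two arcs $a,\bar a$ of an edge together contribute
\[
2k^t_a(g^t_{\bar a}-g^t_a)(f_{a^-}-f_{a^+})=2y^t_a(f_{a^-}-f_{a^+})
\]
to $\|\phi^t\|_t^2-\|\psi^t\|_t^2$. This proves the identity in \eqref{eq:energy}.

Next, with $\zeta=\sum_a\alpha^t_a(\phi^t_a)^2+\sum_{j=s}^{t-1}\Delta_j\ge0$, we have
\begin{equation}\label{eq:split}
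H'_t=\sum_a\kappa^t_a(\phi^t_a)^2+\zeta,\qquad
H_{t+1}=\sum_a\kappa^t_a(\psi^{t+1}_a)^2+\zeta .
\end{equation}
Fix $v$. For $a\in\partial v$ we have $\rho^{t+1}_{\bar a}=1/(C_v-c_a)$ and $\kappa^t_a=c_a(C_v-c_a)/C_v$. Let $M$ be the stochastic matrix on $\partial v$ with zero diagonal and $M_{aa'}=c_{a'}/(C_v-c_a)$ for $a'\ne a$. The update reads
\[
\psi^{t+1}_a=(M\phi^t)_a+\rho^{t+1}_{\bar a}b_v .
\]
For $a\neq a'$, the product $\kappa^t_aM_{aa'}=c_ac_{a'}/C_v$ is symmetric, so $\kappa^t$ is invariant for $M$. Therefore
\[
\sum_{a\in\partial v}\kappa^t_a\big[(\phi^t_a)^2-(M\phi^t)_a^2\big]
=\sum_{a,a'\in\partial v}\kappa^t_aM_{aa'}\big(\phi^t_{a'}-(M\phi^t)_a\big)^2\ge0 .
\]
This gives \eqref{eq:loss} and shows that $M$ is a contraction in $\ell^2(\kappa^t)$.

It remains to bound the source term. With $c_*=\max_{a\in\partial v}c_a$,
\[
\sum_{a\in\partial v}\kappa^t_a(\rho^{t+1}_{\bar a})^2
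=\sum_{a\in\partial v}\frac{c_a}{C_v(C_v-c_a)}\le\frac1{C_v-c_*},
\]
while
\[
(D_{t+1})_{vv}\le\sum_{a\in\partial v}\kappa^t_a\le\frac{C_v^2-c_*^2}{C_v}\le2(C_v-c_*).
\]
So the source term has squared $\ell^2(\kappa^t)$ norm at most $2|b|_{t+1}^2$. The triangle inequality and \eqref{eq:split} complete the proof.
\end{proof}

\subsection{Summation by Parts}

We call $B$ an \emph{energy bound on $[s,T]$} if $H_t\le B$ for $s\le t\le T$ and $H'_t\le B$ for $s\le t<T$. The key estimate is part (d) of the next lemma. When $b=0$ and $f$ is constant, it says that a sum of $N$ consecutive flows has norm $O(\sqrt{NB})$, whereas the triangle inequality gives only $O(N\sqrt B)$.

\begin{lemma}\label{lem:sums}
Let $T>s$, and let $B$ be an energy bound on $[s,T]$. Set $N=T-s$, $Y=\sum_{t=s}^{T-1}y^t$ and $U=\sum_{t=s}^{T-1}u^t$. Then:
\begin{enumerate}
\item[(a)] $\|y^t\|_R^2\le2B$ and $\|z^t\|_{D_{t+1}}^2\le2B$ for $s\le t<T$;
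\item[(b)] $|AY-Nb|_s^2\le4B$;
\item[(c)] $\|Y-R^{-1}A^\top U\|_R^2\le24\chi TB$;
\item[(d)] $\displaystyle\|Y\|_R^2\le16NB+2\sum_{s\le j<t<T}\big(f^\top Ay^t+b^\top z^j\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: local identities.}
Define a current $i^t_a=(u^t_{a^-}-g^t_a)/r^t_a$ and a potential $p^t_a=\phi^t_a+r^t_ay^t_a$ on each arc. The formulas for the outputs give
\begin{equation}\label{eq:laws}
\sum_{a\in\partial v}i^t_a=b_v,\qquad
p^t_a-p^t_{\bar a}=R_ay^t_a-(f_{a^-}-f_{a^+}).
\end{equation}
By the first of these, the update can be written $g^{t+1}_{\bar a}=u^t_{a^-}+\rho^{t+1}_{\bar a}i^t_a$. Hence
\begin{equation}\label{eq:ports}
y^t_a=k^t_a(\psi^t_a-\phi^t_a),\qquad
i^t_a=\kappa^t_a(\psi^{t+1}_a-\phi^t_a),\qquad
z^t_{a^-}=\phi^t_a+r^t_ai^t_a .
\end{equation}
Since $r^t_a\kappa^t_a\in[0,1]$, the number $z^t_{a^-}$ is a convex combination of $\phi^t_a$ and $\psi^{t+1}_a$. Thus, for $s\le t<T$,
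\begin{equation}\label{eq:single}
\sum_a\frac{(y^t_a)^2}{k^t_a}=\|\psi^t-\phi^t\|_t^2\le4B,\qquad
\sum_ak^{t+1}_a(z^t_{a^-})^2\le H'_t+H_{t+1}\le2B .
\end{equation}
As $R_a\le1/k^t_a$, this proves (a).

\emph{Step 2: two telescoping sums.}
For $s\le t\le T$, we sum currents over the future and potentials over the past:
\[
Q^t_a=\sum_{j=t}^{T-1}(y^j_a-i^j_a),\qquad
P^t_a=\sum_{j=s}^{t-1}(p^j_a-z^j_{a^-}).
\]
We claim that
\begin{equation}\label{eq:PQ}
\sum_a\frac{(Q^t_a)^2}{k^t_a}\le4B,\qquad \sum_ak^t_a(P^t_a)^2\le4B .
\end{equation}
Fix $a$, drop it from the notation, and write $\bar\rho^{\,j}=\rho^j_{\bar a}$. By \eqref{eq:ports},
\[
y^j-i^j=k^j\psi^j-k^{j+1}\psi^{j+1}-\alpha^j\phi^j-\beta^j\psi^{j+1}.
\]
Therefore
\[
Q^t=k^t\psi^t-k^T\psi^T-\sum_{j=t}^{T-1}\big(\alpha^j\phi^j+\beta^j\psi^{j+1}\big).
\]
Since $\alpha^j+\beta^j=k^j-k^{j+1}$, the absolute values of the coefficients add up to $2k^t$. By Cauchy--Schwarz,
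\[
\frac{(Q^t)^2}{k^t}\le2\Big[k^t(\psi^t)^2+k^T(\psi^T)^2
+\sum_{j=t}^{T-1}\big(\alpha^j(\phi^j)^2+\beta^j(\psi^{j+1})^2\big)\Big].
\]
Summed over arcs, the right side is at most $2(H_t+H_T)\le4B$.

For $P^t$, use $p^j-z^j=r^j(y^j-i^j)$ together with
\[
r^j\kappa^j=1-\bar\rho^{\,j+1}\kappa^j=r^{j+1}k^{j+1}-\bar\rho^{\,j+1}\beta^j .
\]
This gives $p^j-z^j=r^jk^j\psi^j-r^{j+1}k^{j+1}\psi^{j+1}-r^j\alpha^j\phi^j+\bar\rho^{\,j+1}\beta^j\psi^{j+1}$, so that
\[
P^t=r^sk^s\psi^s-r^tk^t\psi^t
+\sum_{j=s}^{t-1}\big(\bar\rho^{\,j+1}\beta^j\psi^{j+1}-r^j\alpha^j\phi^j\big).
\]
Each of $r^jk^j$, $r^j\kappa^j$, $\bar\rho^{\,j+1}\kappa^j$ and $\bar\rho^{\,j+1}k^{j+1}$ lies in $[0,1]$. Hence $(r^j)^2k^j\le1/k^j$, and
\begin{align*}
(r^j)^2\alpha^j&=(r^jk^j)(r^j\kappa^j)\Big(\frac1{\kappa^j}-\frac1{k^j}\Big)\le\frac1{\kappa^j}-\frac1{k^j},\\
(\bar\rho^{\,j+1})^2\beta^j&=(\bar\rho^{\,j+1}\kappa^j)(\bar\rho^{\,j+1}k^{j+1})\Big(\frac1{k^{j+1}}-\frac1{\kappa^j}\Big)\le\frac1{k^{j+1}}-\frac1{\kappa^j}.
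\end{align*}
These bounds telescope:
\[
(r^s)^2k^s+(r^t)^2k^t+\sum_{j=s}^{t-1}\big[(r^j)^2\alpha^j+(\bar\rho^{\,j+1})^2\beta^j\big]\le\frac2{k^t}.
\]
By Cauchy--Schwarz,
\[
k^t(P^t)^2\le2\Big[k^s(\psi^s)^2+k^t(\psi^t)^2
+\sum_{j=s}^{t-1}\big(\alpha^j(\phi^j)^2+\beta^j(\psi^{j+1})^2\big)\Big].
\]
Summed over arcs, the right side is $2(H_s+H_t)\le4B$. This proves \eqref{eq:PQ}.

\emph{Step 3: proof of (b) and (c).}
By \eqref{eq:laws}, $(AY-Nb)_v=\sum_{a\in\partial v}Q^s_a$. Cauchy--Schwarz at each vertex and \eqref{eq:PQ} give (b). Also by \eqref{eq:laws},
\[
P^T_a-P^T_{\bar a}=R_aY_a-(U_{a^-}-U_{a^+}).
\]
So the left side of (c) is at most $2\sum_aW_a(P^T_a)^2$. Proposition~\ref{prop:rho} gives $W_a\le3\chi Tk^T_a$, and (c) follows from \eqref{eq:PQ}.

\emph{Step 4: proof of (d).}
For any two times $j$ and $t$, the relations \eqref{eq:laws} and $y^t_{\bar a}=-y^t_a$ yield
\[
\sum_ap^j_ay^t_a=\langle y^j,y^t\rangle_R-f^\top Ay^t,\qquad
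\sum_az^j_{a^-}i^t_a=b^\top z^j .
\]
Subtracting, we obtain
\[
\langle y^j,y^t\rangle_R=f^\top Ay^t+b^\top z^j
+\sum_a(p^j_a-z^j_{a^-})\,y^t_a+\sum_az^j_{a^-}(y^t_a-i^t_a).
\]
Sum this over $s\le j<t<T$. The last two terms become
\[
\sum_{t=s}^{T-1}\sum_aP^t_ay^t_a+\sum_{j=s}^{T-1}\sum_az^j_{a^-}Q^{j+1}_a .
\]
In each product, the two factors are controlled by \eqref{eq:single} and \eqref{eq:PQ} with reciprocal weights. This is the reason for taking the potential at the earlier time. By Cauchy--Schwarz the total is at most $(4+\sqrt8)NB$. Finally,
\[
\|Y\|_R^2=\sum_t\|y^t\|_R^2+2\sum_{j<t}\langle y^j,y^t\rangle_R ,
\]
and (d) follows from (a), because $2+2(4+\sqrt8)<16$.
\end{proof}

\subsection{Proofs of the Upper Bounds}

To use the gap $\lambda_\tau$, we must bound the energy of the error at time $\tau$. The next lemma shows that the error trajectory moves away from $\nu^\star$ at most diffusively. For stationary reversible chains, the analogous statement is the Markov type $2$ inequality of \citet{Ball92}.

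\begin{lemma}\label{lem:diffusive}
Consider the error trajectory with $f=\nu^\star$ and $s=0$. For every $T\ge1$, the number $68T\En$ is an energy bound on $[0,T]$, and $\|\sum_{t<T}y^t\|_R\le34T\sqrt\En$.
\end{lemma}

\begin{proof}
Let $Y_t=\sum_{j<t}y^j$ and $K=\max_{1\le t\le T}\|Y_t\|_R$. Here $\psi^0=0$, the source is zero, and $f^\top Ay=\langle x^\star,y\rangle_R$. By \eqref{eq:energy} and induction,
\[
0\le H_t\le2\langle x^\star,Y_t\rangle_R,\qquad H'_t\le2\langle x^\star,Y_{t+1}\rangle_R .
\]
So $2K\sqrt\En$ is an energy bound on $[0,T]$. Choose $T'\le T$ with $\|Y_{T'}\|_R=K$. Since $\langle x^\star,Y_{j+1}\rangle_R\ge0$,
\[
\sum_{0\le j<t<T'}\langle x^\star,y^t\rangle_R
=\sum_{j<T'}\langle x^\star,Y_{T'}-Y_{j+1}\rangle_R\le TK\sqrt\En .
\]
Lemma~\ref{lem:sums}(d) on $[0,T']$ now gives $K^2\le34TK\sqrt\En$. Both claims follow.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:flow} and~\ref{thm:voltage}]
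We work with the error trajectory. Its outputs over $0\le t<T$ add up to $T(x^\star-\hat x^T_{\av})$ and $T(\nu^\star-\hat\nu^T_{\av})$.

If the reference potential is a constant $\xi$, then $f^\top A=0$. By \eqref{eq:energy}, $\|h^s-\xi\|_s^2$ is then an energy bound on $[s,T]$, and the last sum in Lemma~\ref{lem:sums}(d) vanishes. For $s=0$ this energy bound equals $\|\nu^\star-\xi\|_D^2$, which proves the second bound in \eqref{eq:flow-upper}.

For the other bounds, split the sums at $s=\min\{T,\tau\}\le\sqrt{T\tau}$. On $[0,s]$, Lemmas~\ref{lem:diffusive} and~\ref{lem:sums}(c) give
\[
\|Y\|_R\le34\sqrt{T\tau\En},\qquad
\|Y-R^{-1}A^\top U\|_R\le41\sqrt{\chi T\tau\En}.
\]
If $T>\tau$, choose $\xi$ to minimize $\|\nu^\star-\xi\|_{D_\tau}$. By Lemma~\ref{lem:diffusive}, the triangle inequality, \eqref{eq:poincare} and $1/\lambda_\tau\le\tau$,
\[
\|h^\tau-\xi\|_\tau\le\sqrt{68\tau\En}+\|\nu^\star-\xi\|_{D_\tau}
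\le(\sqrt{68}+1)\sqrt{\tau\En}.
\]
So $86\tau\En$ is an energy bound on $[\tau,T]$ for the reference potential $\xi$. On this interval, Lemma~\ref{lem:sums}(d) and (c) give
\[
\|Y\|_R\le38\sqrt{T\tau\En},\qquad
\|Y-R^{-1}A^\top U\|_R\le46\sqrt{\chi T\tau\En}.
\]
Add the two intervals and divide by $T$. The constant for flows is $72$. Since $\|U\|_L=\|R^{-1}A^\top U\|_R$, the constant for voltages is $72+87\sqrt\chi\le160\sqrt\chi$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

Applied to the messages themselves, the same estimates limit how fast the outputs can grow.

\begin{lemma}\label{lem:growth}
For every $b\in\R^V$ and $0\le t<T$,
\[
\|\hat\nu^t\|_{D_{t+1}}\le2T|b|_T,\qquad
b^\top\hat\nu^t\le2T|b|_T^2,\qquad
\|\hat x^T_{\av}\|_R^2\le34T|b|_T^2 .
\]
\end{lemma}

\begin{proof}
Take the trajectory of Algorithm~\ref{alg}, with $f=0$ and $s=0$. Then $H_0=0$ and $H'_t=H_t$. By \eqref{eq:energy}, $B=2T^2|b|_T^2$ is an energy bound on $[0,T]$. Lemma~\ref{lem:sums}(a) gives the first inequality. The second follows by Cauchy--Schwarz, as $|b|_{t+1}\le|b|_T$. There are at most $T^2/2$ pairs $j<t$, so Lemma~\ref{lem:sums}(d) gives $\|T\hat x^T_{\av}\|_R^2\le32T^3|b|_T^2+2T^3|b|_T^2$.
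\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:flow} and~\ref{thm:voltage}]
Both bounds are trivial for $T\ge\tau$. So let $\tau\ge2$ and $T\le\tau-1$. By the definition of $\tau$, we have $\lambda_{\tau-1}<1/(\tau-1)\le2/\tau$. Choose $\nu\ne0$ with $L\nu=\lambda_{\tau-1}D_{\tau-1}\nu$, and set $b=L\nu$. Then
\[
|b|_T^2\le|b|_{\tau-1}^2=\lambda_{\tau-1}\En\le2\En/\tau .
\]
Lemma~\ref{lem:growth} gives $\|\hat x^T_{\av}\|_R^2\le68T\En/\tau$, which implies \eqref{eq:flow-lower}. It also gives $b^\top\hat\nu\le4T\En/\tau$ for every convex combination $\hat\nu$ of the first $T$ voltage outputs. Hence
\[
\sqrt\En\,\|\nu^\star-\hat\nu\|_L\ge\langle\nu^\star,\nu^\star-\hat\nu\rangle_L
=\En-b^\top\hat\nu\ge(1-4T/\tau)\,\En .\qedhere
\]
\end{proof}

\subsection{Proof of the Result without Averaging}

The \emph{double cover} of $G$ has vertex set $V\times\{+,-\}$. For each arc $a$ it has an edge of weight $W_a$ between $(a^-,+)$ and $(a^+,-)$. If $D^{-1}Lf=\mu f$, then $(f,f)$ and $(f,-f)$ are eigenvectors of the corresponding matrix of the cover, with eigenvalues $\mu$ and $2-\mu$. So the second smallest eigenvalue of the cover is $\labs$.

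\begin{proof}[Proof of Theorem~\ref{thm:last}, upper bound]
Rescale so that $1\le R_a\le\chi$. By Proposition~\ref{prop:rho}, $1\le r^t_a\le2\chi$. For the error trajectory, let $\Phi_t=\min_\xi\|h^t-\xi\|_t^2$. Then $\Phi_0\le\En/\lambda$. We apply Lemma~\ref{lem:sums}(a) on $[t,t+1]$ with the minimizing constant as reference potential. Since $L\preceq2D\preceq6\chi D_{t+1}$, this gives
\[
\|x^\star-\hat x^t\|_R^2\le2\Phi_t,\qquad \|\nu^\star-\hat\nu^t\|_L^2\le12\chi\Phi_t .
\]
It remains to bound $\Phi_t$.

Let $v$ have $q\ge3$ neighbors, and let $\mu^t_v$ be the mean of the $2q$ numbers $h^t_a$ and $h^{t+1}_{\bar a}$, $a\in\partial v$. The coefficients at $v$ in \eqref{eq:loss} are at least $1/(4\chi^2q)$. The pairs that occur there are the edges of $K_{q,q}$ with a perfect matching removed. This graph has adjacency eigenvalues $\pm(q-1)$ and $\pm1$, so its Laplacian has gap $q-2\ge q/3$. Thus, for every constant $\xi$, the energy $\|h^t-\xi\|_t^2$ drops in one step by at least $J_t/(12\chi^2)$, where
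\[
J_t=\sum_a\big[(h^t_a-\mu^t_{a^-})^2+(h^{t+1}_a-\mu^t_{a^+})^2\big].
\]
In particular,
\begin{equation}\label{eq:drop}
\Phi_{t+1}\le\Phi_t-J_t/(12\chi^2).
\end{equation}
This suffices if $\labs=0$, so assume $\labs>0$. The number $h^{t+1}_a$ is compared with $\mu^t_{a^+}$ in $J_t$ and with $\mu^{t+1}_{a^-}$ in $J_{t+1}$. As $W_a\le1$,
\[
\sum_aW_a(\mu^{t+1}_{a^-}-\mu^t_{a^+})^2\le2(J_t+J_{t+1}).
\]
The left side is the Laplacian form of $(\mu^{t+1},\mu^t)$ on the double cover. Hence there is a $\xi$ with $\|\mu^{t+1}-\xi\|_D^2\le2(J_t+J_{t+1})/\labs$. Using $k^{t+2}_a\le W_a\le1$ and then \eqref{eq:drop}, we get
\[
\Phi_{t+2}\le2J_{t+1}+2\|\mu^{t+1}-\xi\|_D^2
\le\frac{6(J_t+J_{t+1})}{\labs}
\le\frac{72\chi^2}{\labs}(\Phi_t-\Phi_{t+2}).
\]
So $\Phi_{t+2}\le(1+\labs/(72\chi^2))^{-1}\Phi_t$. Since $\Phi_t$ is nonincreasing, the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}, lower bound]
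Choose an eigenvector $f$ of $D^{-1}L$ with eigenvalue $\mu\in\{\lambda,\lambda_{\max}\}$, and a sign $\sigma$, such that $(f,\sigma f)$ has eigenvalue $\labs$ on the double cover. On $G$, take $b=Lf$. Let $h$ be the trajectory of Lemma~\ref{lem:error} for $\nu=f$, with voltage output $u^t=f-\hat\nu^t$.

Now apply Lemma~\ref{lem:error} on the cover, with $\nu=(f,\sigma f)$. By induction, the resulting trajectory equals $\sigma^{t+1}h^t$ on arcs that leave the sheet $+$, and $\sigma^th^t$ on arcs that leave the sheet $-$. So the Min-Sum voltage output on the cover is $(w,\sigma w)$, where $w=f-\sigma^{t+1}u^t$. The source on the cover is $\labs(Df,\sigma Df)$. Lemma~\ref{lem:growth} with $T=t+1$, together with $D\preceq3\chi D_{t+1}$, gives
\[
\|w\|_D\le6\chi\labs(t+1)\|f\|_D .
\]
Therefore
\[
\|f\|_L\|u^t\|_L\ge|\langle f,u^t\rangle_L|=\mu\,|\langle f,f-w\rangle_D|
\ge\big(1-6\chi\labs(t+1)\big)\|f\|_L^2 .
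\]
As $f-\nu^\star$ is constant, this is the claim.
\end{proof}

\subsection{Proof of the Preconditioning Result}

\begin{proof}[Proof of Theorem~\ref{thm:precond}]
Let $b\perp1$ and $q=b-ASb$, so that $b^\top Z_sb=\|Sb\|_R^2+s|q|_s^2$.

For the upper bound, take the error trajectory with $f=\nu^\star$, and let $Y=\sum_{t=s}^{2s-1}y^t$. Then $Sb=x^\star-Y/s$ and $q=AY/s$. Lemma~\ref{lem:diffusive}, at times $s$ and $2s$, gives $\|Y\|_R\le102s\sqrt\En$. It also shows that $136s\En$ is an energy bound on $[0,2s]$. This remains an energy bound on $[s,2s]$, because a later starting time only removes nonnegative terms. The error trajectory has source zero, so Lemma~\ref{lem:sums}(b) gives $s|q|_s^2\le544\,\En$. Hence $b^\top Z_sb\le(103^2+544)\,\En$.

For the lower bound, note that $q\perp1$. By \eqref{eq:poincare} and Cauchy--Schwarz,
\[
\En=b^\top\nu^\star=\langle Sb,x^\star\rangle_R+q^\top\nu^\star
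\le\Big(\|Sb\|_R+\frac{|q|_s}{\sqrt{\lambda_s}}\Big)\sqrt\En
\le\Big(1+\frac1{s\lambda_s}\Big)^{1/2}\big(b^\top Z_sb\big)^{1/2}\sqrt\En .
\]
This proves \eqref{eq:precond}.

We now apply the classical bound for preconditioned conjugate gradients on the space $1^\perp$ \citep[Chapters~6 and~9]{Saad03}. It states that if $\mu_1L^+\preceq Z\preceq\mu_2L^+$ as quadratic forms on that space, with $\mu_1>0$, then the $j$-th iterate from zero satisfies
\[
\|\nu^\star-\nu_j\|_L\le2\Big(\frac{\sqrt{\mu_2}-\sqrt{\mu_1}}{\sqrt{\mu_2}+\sqrt{\mu_1}}\Big)^j\|\nu^\star\|_L .
\]
So $O(\sqrt{1+1/(s\lambda_s)}\log(2/\varepsilon))$ iterations suffice, each of cost $O(ms)$. The flow $R^{-1}A^\top\nu_j$ has the same relative error as $\nu_j$. The two special cases follow from $\lambda\le\min\{\lambda_1,2\}$ and $\tau\lambda_\tau\ge1$.
\end{proof}

\appendix

\section{Technical Results}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:tau}]
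By Proposition~\ref{prop:rho}, $\lambda_t\ge\lambda$ on every graph, and $\lambda_t\le3\chi\lambda$ under the assumption of (ii). This gives (i) and (ii).

For (iii), fix $f\in\R^V$. For a vertex $w$ of the forest, let $F_w$ be the subtree formed by $w$ and its descendants, and define
\[
q_w=\sum_{\{v,v'\}\in E(F_w)}W_{vv'}(f_v-f_{v'})^2+\sum_{v\in V(F_w)}D'_{vv}f_v^2 .
\]
Let $a=(v,w)$ go from a parent to a child, and let $t$ exceed the height of $F_w$. We claim that
\begin{equation}\label{eq:forest}
\frac{f_w^2}{\rho^t_a}\le q_w,\qquad \frac{f_v^2}{r^t_a}\le W_a(f_v-f_w)^2+q_w .
\end{equation}
The second inequality follows from the first by Cauchy--Schwarz, since $r^t_a=R_a+\rho^t_a$. We prove the first by induction on the height of $F_w$. We have
\[
\frac{f_w^2}{\rho^t_a}=\sum_{a'\in\partial w\setminus\bar a}\frac{f_w^2}{r^{t-1}_{a'}} .
\]
The arcs outside $F$ contribute at most $D'_{ww}f_w^2$. Every other arc leads to a child of $w$, and the second inequality of \eqref{eq:forest} applies to it by induction. These bounds add up to $q_w$.

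Now let $t\ge\ell$, and write $\|f\|_{D_t}^2=\sum_{\{v,w\}\in E}k^t_{(v,w)}(f_v^2+f_w^2)$. The edges outside $F$ contribute at most $\|f\|_{D'}^2$. Since $k^t_a\le1/r^t_a\le1/\rho^t_a$, an edge of $F$ contributes at most $2[W_a(f_v-f_w)^2+q_w]$. Each edge and each vertex occurs in at most $\ell$ of these brackets. Hence
\[
\|f\|_{D_t}^2\le2\ell\|f\|_L^2+(2\ell+1)\|f\|_{D'}^2 .
\]
Applying this to $f-\xi$ gives $1/\lambda_t\le2\ell+(2\ell+1)\theta$ for all $t\ge\ell$. So $\tau\le\lceil2\ell+(2\ell+1)\theta\rceil\le(2\ell+1)(1+\theta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
By Theorem~\ref{thm:last} and $\lambda\ge\labs$, it suffices to bound $\labs$ from below. In case (ii), the lower bound of that theorem gives $\labs\ge1/(12(t_0+1))$.

In case (i), we may assume $\labs\le1/18$. Let $P=D^{-1}W$, and let $P^{(t)}$ be the matrix with rows $P^{(t)}_v$. Counting non-backtracking paths gives $P^{(0)}=I$, $P^{(1)}=P$ and
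\[
(d-1)P^{(t+1)}=d\,P^{(t)}P-P^{(t-1)}\qquad(t\ge1);
\]
see \citet[Appendix~B]{RT19}. Let $\theta=1-\labs$, and choose a nonconstant $f$ with $Pf=\pm\theta f$. Then $P^{(t)}f=(\pm1)^tq_tf$, where $q_0=1$, $q_1=\theta$ and $(d-1)q_{t+1}=d\theta q_t-q_{t-1}$.

Set $\eta=1-6\labs\in[2/3,\theta]$. Then $1/\eta\le1+9\labs$, and since $d\ge3$,
\[
(d-1)\eta+1/\eta\le d-(6d-15)\labs\le d\theta .
\]
By induction $q_{t+1}\ge\eta q_t>0$, so $q_t\ge\eta^t$. On an edge $\{v,w\}$ with $f_v\ne f_w$,
\[
\eta^t|f_v-f_w|\le|(P^{(t)}f)_v-(P^{(t)}f)_w|\le2\gamma(t)\|f\|_\infty .
\]
Letting $t\to\infty$ gives $\eta\le e^{-\beta}$, that is, $\labs\ge(1-e^{-\beta})/6$.
\end{proof}

We end with the example announced after Theorem~\ref{thm:voltage}.

\begin{example}[The weight ratio in the voltage problem]
Take the triangle on $\{0,1,2\}$ with resistances $R_{01}=\delta\le1$, $R_{12}=1$ and $R_{20}=2$. Then $\chi=2/\delta$, and $\tau\le6$ by Example~\ref{ex:cycle}. Let $\nu$ be the indicator of vertex $2$, and let $b=L\nu$, so that $\En=3/2$.

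On a cycle, the message $h^t_a$ of Lemma~\ref{lem:error} is the value of $\nu$ reached after $t+1$ steps from $a^-$ in the direction of $a$. The number $r^t_a$ is the total resistance of those steps. Hence, as $\delta\to0$, the difference $u^t_0-u^t_1$ of the voltage errors tends to
\[
-\frac{3j}{(6j+1)(6j+2)},\qquad \frac{3j+3}{(6j+4)(6j+5)},\qquad 0
\]
for $t=3j$, $3j+1$ and $3j+2$, respectively. The first term of this sequence is zero, and each negative term is smaller in absolute value than the positive term before it. So the sum over $t<T$ is positive for every $T\ge2$. For fixed $T\ge2$ and small $\delta$, the edge $\{0,1\}$ alone therefore makes $\|\nu^\star-\hat\nu^T_{\av}\|_L$ at least a positive multiple of $\delta^{-1/2}$.
\end{example}

\end{document}
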